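# Generic Identifiability of AR Latent-variable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autoregressive (AR) models whose $m\times m$ inverse spectral density is the difference of two pseudo-polynomial matrices of order $n$, one supported on a graph and one positive semi-definite of rank $l<m$. We ask when this decomposition is unique for generic parameters. It is unique at some order if and only if the missing edges form a connected non-bipartite graph in which every nonempty node set $X$ meets more than $l|X|/2$ edges. It is then unique at every order $n\ge 4l^2m^2$. At a fixed order $n\ge1$, for graphs of maximum degree $d$ with $m\ge 33n(d+1)^4$, it is unique if the model has fewer parameters than an unconstrained AR model, and not unique if it has more. Under either sufficient condition, the graph and $l$ are determined as the explanation with the fewest parameters, and a nonconvex estimator recovers them consistently.

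## I. Introduction

The conditional dependence relations of a stationary Gaussian process can be read from the zeros of its inverse spectral density [3]. When some variables are latent, these zeros are hidden under a low-rank term. Extending the static model of [2], Zorzi and Sepulchre [1] wrote the inverse spectral density of the $m$ manifest variables as $\Sigma-\Lambda$. Both terms are pseudo-polynomials of order $n$. The support of $\Sigma$ is the graph, and the rank $l$ of $\Lambda$ counts the latent variables. They estimated the two terms by convex programming, and other estimators followed, e.g. [4]. Any such method presupposes that the manifest process determines $\Sigma$ and $\Lambda$. Our aim is to find for which graphs, and for how many latent variables, it does.

The guarantees known to us for dynamic sparse plus low-rank decompositions are sufficient conditions of incoherence or transversality type [1], [5]–[7]. Sharp answers exist in special static cases. With no edges, generic uniqueness holds below the Ledermann bound $l\approx m-\sqrt{2m}$ [8], [9]. With one latent variable, it is governed by odd cycles among the missing edges [10], [11]. The general static problem is unique low-rank matrix completion, which is closely tied to graph rigidity [12], [13]. We know of no combinatorial characterization of it for arbitrary rank.

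We show that the dynamic problem has exact answers. They concern global uniqueness for generic parameters and require no incoherence.

1. For every graph and every $l<m$, a condition checkable in polynomial time decides whether the model is identifiable at some order (Theorem 3.1).
2. For every fixed $n\ge1$ and every graph of maximum degree $d$ with $m\ge33n(d+1)^4$, the parameter count decides identifiability, except possibly in the case of a tie (Theorem 4.1). For $d$-regular graphs of this size, the exact bound is
$$l\le m-d-1-\Big\lceil \frac{d+2}{2n}\Big\rceil .$$
The static model requires $m-l$ to be of order at least $\sqrt{m(d+2)}$. Thus one lag already makes $m-l$ independent of $m$.
3. Under these sufficient conditions, the graph and $l$ need not be known in advance (Theorem 5.1).

Several tools are borrowed. Our uniqueness criterion adapts the stress arguments of Connelly [14] and Gortler, Healy and Thurston [15], and one step deletes a node as in Tanigawa [16]. The passage from constant to polynomial loadings follows the Grauert–Mülich method [17], which is applied to general rational curves in [18]. The dimension count at fixed order is in the spirit of orthogonal representations of graphs [19].

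Section II states the problem. Section III characterizes the identifiable graphs, and Section IV treats a fixed order. Section V recovers the structure, and Section VI gives examples. Technical proofs are collected in the Appendix.

### Notation

The graph has nodes $1,\dots,m$ and edge set $E$. The other pairs of distinct nodes are the *missing edges*, and they form the graph $H$. The set of neighbors of $k$ in $H$ is $H(k)$, and $e(X)$ is the number of missing edges with at least one end in $X$. We put $\kappa=m-l$.

For a rational matrix in $s$ we write $M^*(s)=M(-s)^T$, with no complex conjugation. The $k$-th column of $Q$ is $q_k$, and likewise for other letters. The $k$-th coordinate vector is $\mathbf e_k$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space.

## II. Problem Formulation

### A. The Model

Let $\mathcal Q_{m,n}$ be the space of matrices $\sum_{j=-n}^nR_jz^{-j}$ with $R_{-j}=R_j^T\in\mathbb R^{m\times m}$. Let $\mathcal V_E$ be the subspace of those that vanish on the missing edges. As in [1], the manifest spectral density $\Phi$ satisfies, on the unit circle,
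$$\Phi^{-1}=\Sigma-\Lambda\succ0,\qquad \Sigma\in\mathcal V_E,\qquad \Lambda(z)=\Gamma(z^{-1})^T\Gamma(z), \tag{1}$$
where $\Gamma(z)=\sum_{j=0}^nG_jz^{-j}$, $G_j\in\mathbb R^{l\times m}$ and $1\le l<m$.

**Definition 2.1.** The structure $(E,l)$ is *identifiable at order $n$* if, for generic $\Gamma$, every $\Gamma'$ of the same size and order with $\Lambda'-\Lambda\in\mathcal V_E$ has $\Lambda'=\Lambda$.

This says precisely that (1) is the only decomposition of $\Phi^{-1}$ with structure $(E,l)$. Up to rotations of the latent variables, the number of parameters is
$$p(E,l)=m(n+1)+(2n+1)|E|+lm(n+1)-\tfrac12l(l-1).$$
We call
$$\Delta:=\dim\mathcal Q_{m,n}-p(E,l)=\kappa mn+\tfrac12\kappa(\kappa+1)-m(n+1)-(2n+1)|E| \tag{2}$$
the *surplus*.

### B. Polynomial Parametrization

Put $z=(1+s)/(1-s)$ and $Q(s)=(1+s)^n\Gamma(z)$, and multiply (1) by $(1-s^2)^n$. Then $Q$ is an arbitrary $l\times m$ polynomial matrix of degree at most $n$, and $\Lambda$ becomes $Q^*Q$. The space $\mathcal Q_{m,n}$ becomes the space of polynomial matrices $Y=Y^*$ of degree at most $2n$. We keep the same symbols, and we allow complex coefficients when proving uniqueness.

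We use two known facts about a generic $i\times j$ polynomial matrix $M$ of degree $n$, with $i<j$ [20], [21].

- **(F1)** If $w$ is a rational row vector and $wM$ is a nonzero polynomial, then $w$ is a polynomial of degree $\deg(wM)-n$.
- **(F2)** The right kernel of $M$ has a polynomial basis whose column degrees sum to $in$ and differ by at most one. No nonzero polynomial vector in the kernel has degree below the least of them.

By (F1), for generic $Q$ the equality $Q'^*Q'=Q^*Q$ forces $Q'=AQ$ with $A$ constant and $A^TA=I$.

### C. A Criterion for Uniqueness

Let $\mathcal M(E,l)$ be the complex Zariski closure of the set of matrices $\Sigma-Q^*Q$. It is irreducible and invariant under translation by $\mathcal V_E$. The differential of this parametrization has image
$$\mathcal T_Q=\mathcal V_E+\{U^*Q+Q^*U:\ \deg U\le n\}.$$

**Definition 2.2.** The structure is *strongly identifiable* if:

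- **(S1)** for generic $Q$, every complex $Q'$ with $Q'^*Q'-Q^*Q\in\mathcal V_E$ equals $AQ$ with $A$ constant and $A^TA=I$;
- **(S2)** $\mathcal M(E\cup\{f\},l)\ne\mathcal M(E,l)$ for every missing edge $f$.

Condition (S1) implies identifiability. It also gives $\dim\mathcal M(E,l)=p(E,l)$.

**Lemma 2.1.** *The structure is strongly identifiable if the following hold for generic $Q$. Here $x,y$ are polynomial row vectors of degree at most $n$.*

- **(C1)** *If $y^*x+x^*y\in\mathcal T_Q$ for all $y$, then $x=wQ$ with $w$ constant.*
- **(C2)** *If a constant symmetric matrix $S$ satisfies $q_k^*Sq_h=0$ on all missing edges $\{k,h\}$, with at most one exception, then $S=0$.*

*Proof.* For generic $Q$, the point $-Q^*Q$ is a smooth point of $\mathcal M(E,l)$ with tangent space $\mathcal T_Q$. If $Q'^*Q'-Q^*Q\in\mathcal V_E$, the parametrization reaches the same point from $Q'$. Hence $\mathcal T_{Q'}\subseteq\mathcal T_Q$.

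Taking $U$ with a single nonzero row shows that every row of $Q'$ satisfies the hypothesis of (C1). Thus $Q'=AQ$ with $A$ constant. Applying (C2) to $A^TA-I$ gives (S1).

If (S2) failed at $f$, adding $f$ to $E$ would not change $\mathcal T_Q$. The same argument would then give (S1) for $E\cup\{f\}$. The common variety would have dimension both $p(E,l)$ and $p(E,l)+2n+1$, which is impossible. ∎

## III. Identifiable Graphs

**Theorem 3.1.** *For any graph and any $1\le l<m$, the following are equivalent.*

1. *The structure $(E,l)$ is identifiable at some order $n\ge0$.*
2. *The graph $H$ is connected and not bipartite, and*
$$2e(X)>l|X|\quad\text{for every nonempty node set }X. \tag{3}$$
3. *The structure $(E,l)$ is strongly identifiable at every order $n\ge4l^2m^2$.*

**Remark 3.1.** By the max-flow min-cut theorem, (3) holds exactly when each missing edge can split two units between its ends so that every node receives at least $l+1/m$. Condition 2 is therefore checkable in polynomial time.

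Clearly 3 implies 1. We prove the other two implications in turn.

### A. Necessity

If $H$ is disconnected, change the sign of $Q$ on one component. If $H$ is bipartite, multiply the columns on one side by $2$ and those on the other side by $1/2$. Both operations change $Q^*Q$ and preserve its entries on $H$.

Suppose next that $2e(X)\le l|X|$ with $X\neq\emptyset$. Fix the columns outside $X$. The other columns have $l(n+1)|X|$ coefficients, and preserving $Q^*Q$ on $H$ imposes $(2n+1)e(X)$ equations on them. Near a generic real $Q$, the solutions form a manifold of dimension at least $l|X|/2$.

A solution with the same $Q^*Q$ equals $AQ$, where $A$ is orthogonal and fixes the columns outside $X$. Such matrices form a group of dimension at most $j(j-1)/2$, where $j=\max(l-m+|X|,0)$. Since $j\le l$ and $j<|X|$, this is less than $l|X|/2$. Hence some solutions change $Q^*Q$, and 1 implies 2.

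### B. A Degree Bound for Tangent Directions

Under (3), the decomposition may be far from unique at each single frequency. We show that every tangent direction expressing this ambiguity has too high a degree in $s$.

A *pattern* is a set $\Omega$ of cells of an $a\times b$ array, with $a,b>l$. We view it as a bipartite graph whose nodes are the rows and columns. Let $e_\Omega(X)$ count the cells meeting a node set $X$.

- The pattern has *type 1* if it has more than $l^2$ cells and no empty row or column.
- It has *type 2* if it is connected and $2e_\Omega(X)>l|X|$ for every nonempty $X$.

First let $P$ and $Q$ be matrices of independent indeterminates, of sizes $a\times l$ and $l\times b$. Put $\mathbb K=\mathbb C(P,Q)$ and
$$\mathcal N_\Omega=\{Y=UQ+PW:\ U,W\text{ over }\mathbb K,\ Y\text{ vanishes on }\Omega\}.$$
The *Plücker vector* of a subspace $\mathcal W$ consists of the maximal minors of a basis, scaled to be coprime polynomials. Their largest total degree is the *height* $\operatorname{ht}\mathcal W$.

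**Lemma 3.1.** *If $\Omega$ has type $\mu\in\{1,2\}$, every nonzero subspace $\mathcal W\subseteq\mathcal N_\Omega$ satisfies $\operatorname{ht}\mathcal W>\mu\dim\mathcal W$.*

See Appendix A for the proof. The next statement transfers the bound to polynomial loadings.

**Proposition 3.1.** *Let $l\ge2$ and $n\ge4l^2m^2$, and let $Q(s)$ be generic. Let $P$ be $Q^*$, or $Q^*$ with one row removed. Let $\Omega$ be a pattern of type $\mu$ in the array $PQ$. Then every nonzero polynomial matrix $UQ+PW$ that vanishes on $\Omega$, with $U,W$ rational, has degree greater than $\mu n+2$.*

See Appendix B for the proof.

### C. Sufficiency

Assume condition 2 and $n\ge4l^2m^2$. Since $H$ is connected and not bipartite, any two nodes are joined in $H$ by a walk of even length.

*The case $l=1$.* If $Q'^*Q'-Q^*Q\in\mathcal V_E$, the ratios $r_k=q'_k/q_k$ satisfy $r_k^*r_h=1$ on $H$. They are therefore all equal. By (F1) their value is constant, hence $\pm1$. This proves (S1).

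Now delete a missing edge $f$, which leaves at most two components. On a component containing an edge, one product $q_k^*q_h$ determines $q_k$ up to a scalar and finitely many choices. The other columns then follow, and an odd cycle fixes the scalar up to sign. If one component is a single node, the other contains an odd cycle. So the generic fibers of the parametrization of $\mathcal M(E\cup\{f\},1)$ have dimension at most $\max(2,n+1)<2n+1$. This proves (S2).

*The case $l\ge2$.* Condition (3) gives $m\ge l+2$ and $|H(k)|\ge2$ for all $k$. Let $\Omega$ consist of the cells $(k,h)$ with $\{k,h\}\in H$. This pattern is connected.

A set of rows $X_1$ and columns $X_2$ meets at least $e(X_1\cup X_2)+e(X_1\cap X_2)$ cells. Hence $\Omega$ has type 2. Removing one row leaves no empty row or column, and it leaves more than $lm-(m-1)>l^2$ cells. The remaining pattern has type 1.

Let $x$ satisfy the hypothesis of (C1), and fix a node $k$. For $0\le i\le n$ there is a matrix $Y_i=U_i^*Q+Q^*U_i$, of degree at most $2n$, that agrees on $\Omega$ with
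$$s^i\big(\mathbf e_kx+(-1)^ix^*\mathbf e_k^T\big).$$
The matrix $Y_{i+2}-s^2Y_i$ vanishes on $\Omega$ and has degree at most $2n+2$. It is zero by Proposition 3.1 with $\mu=2$. Iterating gives $\deg Y_0\le n+1$ and $\deg Y_1\le n+2$.

Thus $Y=sY_0+Y_1$ has degree at most $n+2$ and agrees with $2s\,\mathbf e_kx$ on $\Omega$. Proposition 3.1 with $\mu=1$ shows that all rows of $Y$ other than row $k$ vanish.

Now $Y$ maps $\ker Q$ into the column space of $Q^*$, which does not contain $\mathbf e_k$. So row $k$ of $Y$ annihilates $\ker Q$. It equals $w_kQ$, and $\deg w_k\le2$ by (F1). Consequently
$$2s\,x_h=w_kq_h\qquad(h\in H(k)).$$

A generic column $q_h$ is annihilated by no nonzero row vector of degree at most 2, as the example $(1,s^3,\dots,s^{3l-3})^T$ shows. Hence $w_k=w_{k'}$ whenever $k$ and $k'$ have a common neighbor in $H$. All the $w_k$ therefore coincide, and $x$ is a rational combination of the rows of $Q$. By (F1) the combination is constant, which proves (C1).

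For $k\ne h$, the $l^2$ products of an entry of $q_k^*$ with an entry of $q_h$ are generically linearly independent. To see this, take the entries $s^i$ and $s^{lj}$ with $0\le i,j<l$. Since $H$ has at least three edges, (C2) holds. Lemma 2.1 completes the proof of Theorem 3.1. ∎

## IV. Identifiability at a Fixed Order

In this section $n\ge1$ is given, and every node has at most $d$ neighbors in $E$. We begin with a sufficient condition that applies at moderate sizes.

**Proposition 4.1.** *Suppose that, for some integer $1\le\nu\le n$,*
$$m>2\nu(d^2+1),\qquad \kappa\ge1+\Big(1+\frac1\nu\Big)(d+1).$$
*Then $(E,l)$ is strongly identifiable at order $n$.*

See Appendix C for the proof.

To reach the exact threshold, we parametrize the model by the kernel of $Q$. Let $\delta_1,\dots,\delta_\kappa$ be integers that sum to $ln$ and differ by at most one. Define
$$\mathcal H_j=\{\xi\in\mathbb C[s]^{1\times\kappa}:\ \deg\xi_i\le\delta_i+j\},$$
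$$\mathcal P=\{M=M^*\in\mathbb C[s]^{\kappa\times\kappa}:\ \deg M_{ij}\le\delta_i+\delta_j+2n\}.$$
Counting coefficients gives
$$\dim\mathcal H_n=m(n+1)-l,\qquad \dim\mathcal P=\kappa mn+\tfrac12\kappa(\kappa+1)=\dim\mathcal V_E+\Delta. \tag{4}$$

We extend a linear functional $\omega$ on $\mathcal P$ to all matrices with these degree bounds by $\omega(M)=\omega((M+M^*)/2)$. We call $\omega$ *nondegenerate* if the symmetric form $(\eta,\xi)\mapsto\omega(\eta^*\xi)$ is nondegenerate on $\mathcal H_n$.

**Proposition 4.2.** *Let $m\ge33n(d+1)^4$, $\kappa\le2d+2$ and $\Delta>0$. For a generic $m\times\kappa$ matrix $K$ with rows in $\mathcal H_0$, there is a nondegenerate $\omega$ such that*
$$\omega(K^*YK)=0\quad\text{for all }Y\in\mathcal V_E. \tag{5}$$

See Appendix D for the proof.

**Theorem 4.1.** *Let $n\ge1$, let the graph have maximum degree at most $d$, and let $m\ge33n(d+1)^4$. If $\Delta>0$, then $(E,l)$ is strongly identifiable at order $n$. If $\Delta<0$, it is not identifiable at order $n$.*

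*Proof.* If $\Delta<0$, the generic real fibers of $(\Sigma,Q)\mapsto\Sigma-Q^*Q$ have larger dimension than the orthogonal group. Identifiability then fails.

Let $\Delta>0$. Proposition 4.1 with $\nu=1$ covers $\kappa\ge2d+3$, so assume $\kappa\le2d+2$.

Consider the open set of matrices $K$ for which $x\mapsto xK$ maps the row vectors of degree at most $n$ onto $\mathcal H_n$. By (4), the kernel of this map has dimension $l$. The pairs $(K,Q)$ in which the rows of $Q$ form a basis of the kernel make up an irreducible variety. By (F1) and (F2), a generic $Q$ occurs in such a pair. Hence a generic $Q$ is paired with a matrix $K$ for which Proposition 4.2 supplies a functional $\omega$.

Let $x$ satisfy the hypothesis of (C1). Since $QK=0$, we have $K^*\mathcal T_QK=K^*\mathcal V_EK$. By (5), $\omega((yK)^*(xK))=0$ for all $y$. The vectors $yK$ fill $\mathcal H_n$ and $\omega$ is nondegenerate, so $xK=0$. This proves (C1).

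For (C2), fix $k$. The row vector $q_k^*S$ has degree at most $n$ and annihilates $j$ generic columns, where $j\ge m-d-2\ge2l/3$. If $j\ge l$, it is zero. If $j<l$, then (F2) shows that a nonzero annihilator has degree at least $\lfloor jn/(l-j)\rfloor\ge2n$, so it is again zero. Hence $Q^*S=0$ and $S=0$. Lemma 2.1 now applies. ∎

**Corollary 4.1.** *Let $n\ge1$, let the graph be $d$-regular, and let $m\ge33n(d+1)^4$. Then $(E,l)$ is identifiable at order $n$ if and only if*
$$l\le m-d-1-\Big\lceil\frac{d+2}{2n}\Big\rceil .$$

*Proof.* By (2), $2\Delta=mc+\kappa(\kappa+1)$, where $c=2n(\kappa-d-1)-(d+2)$ is an integer. The stated bound means $c\ge0$, and then $\Delta>0$. If $c<0$, then $\kappa\le2d+2$. Thus $\kappa(\kappa+1)<m$ and $\Delta<0$. ∎

## V. Recovery of the Structure

We now assume only that the order is known. Competing models may have any graph $E'$ and any number $0\le l'\le m$ of latent variables.

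**Theorem 5.1.** *Let $(E,l)$ be strongly identifiable at order $n$. For generic $(\Sigma,\Gamma)$, the matrix $\Sigma-\Lambda$ lies in no $\mathcal M(E',l')$ with $(E',l')\ne(E,l)$ and $p(E',l')\le p(E,l)$.*

*Proof.* Write $\mathcal M=\mathcal M(E,l)$. There are finitely many competitors and $\mathcal M$ is irreducible, so it suffices to exclude $\mathcal M\subseteq\mathcal M(E',l')$.

Since $\dim\mathcal M(E',l')\le p(E',l')\le\dim\mathcal M$, this inclusion would be an equality, with $p(E',l')=p(E,l)$. Then $\mathcal M$ is invariant under $\mathcal V_{E'}$, and (S2) gives $E'\subseteq E$. If $l'\le l$, the strict monotonicity of $p$ forces $(E',l')=(E,l)$.

If $l'>l$, invariance under $\mathcal V_E$ gives $\mathcal M\supseteq\mathcal M(E,l+1)$. So $\mathcal M$ is stable under subtraction of any $x^*x$ with $\deg x\le n$. These matrices are closed under complex scaling and span $\mathcal Q_{m,n}$. Hence $\mathcal M$ is the whole space, contrary to (S2). ∎

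Given $N$ observations, let $\hat\Psi_N\in\mathcal Q_{m,n}$ be the inverse of the Yule–Walker spectral estimate. It is a smooth function of the sample covariances, so $\hat\Psi_N-\Phi^{-1}=O_P(N^{-1/2})$. Choose $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$, and consider
$$\min_{E',\,l',\,\Sigma',\,\Gamma'}\ p(E',l')\quad\text{subject to}\quad\|\Sigma'-\Lambda'-\hat\Psi_N\|\le\varepsilon_N. \tag{6}$$
This is a confidence-set formulation in the manner of [4], with the exact parameter count as its objective.

**Corollary 5.1.** *If $(E,l)$ is strongly identifiable and the parameters are generic, then with probability tending to one every solution of (6) has structure $(E,l)$ and estimates $\Sigma$ and $\Lambda$ with error $O(\varepsilon_N)$.*

*Proof.* With probability tending to one the true model is feasible. Every feasible model is then within $2\varepsilon_N$ of $\Phi^{-1}$. The closed sets excluded by Theorem 5.1 are at positive distance from $\Phi^{-1}$, so the selected structure is eventually correct.

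By (S1), the map $(\Sigma,\Lambda)\mapsto\Sigma-\Lambda$ is generically injective, hence birational onto $\mathcal M(E,l)$. Its inverse is regular, and so locally Lipschitz, at a generic point. ∎

## VI. Examples

### A. Sparse Graphs

For $E=\emptyset$ and $m\ge33$, one lag identifies up to $m-2$ latent variables, and no order identifies more. The static limit is about $m-\sqrt{2m}$.

For a 3-regular graph on 100 nodes, the static parameter count permits at most 78 latent variables. Proposition 4.1 guarantees 91 at order 1 and 94 at order 4. By Theorem 3.1, the maximum over all orders is 95.

### B. Dense Graphs

Let $H$ consist of two cliques of size $m/2\ge3$ joined by one edge. The static model is not identifiable for any $l\ge2$: one can reflect the loadings of one clique while fixing the loading at its end of the joining edge. In contrast, (3) holds for all $l\le m/2-1$.

If $H$ is any connected non-bipartite 3-regular graph, two latent variables are identifiable at high order. Here each manifest node is adjacent to all but three of the others.

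### C. The Order Must Sometimes Be Large

Let $H$ be a connected non-bipartite $l$-regular graph with one edge added. Then (3) holds, but $\Delta\ge0$ requires $4n+2\ge l(m-l+1)$. So no bound on the order in Theorem 3.1 can be independent of $m$.

## VII. Conclusions

We characterized the graphs for which the decomposition (1) is generically unique at some order. At every fixed positive order, we showed that a nonzero surplus decides uniqueness for all sufficiently large graphs of bounded degree. In both settings the structure itself can be recovered.

We have not determined the least order in Theorem 3.1, nor settled the tie $\Delta=0$ in Theorem 4.1. Problem (6) is nonconvex, and our results give no bound on its conditioning. It remains open whether an efficient algorithm attains these limits.

## Appendix

### A. Proof of Lemma 3.1

On a general line, a subspace defines a subbundle of a trivial bundle over $\mathbb P^1$, and its height is minus the degree of that subbundle. Degree is additive in exact sequences and does not decrease under saturation. Hence
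$$\operatorname{ht}(\mathcal W+\mathcal W')+\operatorname{ht}(\mathcal W\cap\mathcal W')\le\operatorname{ht}\mathcal W+\operatorname{ht}\mathcal W'. \tag{7}$$

*Step 1: a homogeneous counterexample.* Suppose the lemma fails. By (7), the minimizers of $\operatorname{ht}-\mu\dim$ among the subspaces of $\mathcal N_\Omega$ are closed under sums. As in the Harder–Narasimhan construction, let $\mathcal W$ be the largest one. It is nonzero, and $\operatorname{ht}\mathcal W\le\mu\dim\mathcal W$. Being unique, it is invariant under
$$Y(P,Q)\mapsto S^{-1}Y(SP,QT)T^{-1}$$
for all constant invertible diagonal matrices $S,T$.

Attach to each node $k$ of $\Omega$ the corresponding row of $P$ or column of $Q$, denoted $z_k\in\mathbb K^l$. Write a pair $(U,W)$ in the same way as $u=(u_k)$. Let $\mathcal U=\{u:UQ+PW\in\mathcal W\}$. Its elements satisfy
$$u_k\cdot z_h+z_k\cdot u_h=0\quad\text{for adjacent }k,h. \tag{8}$$
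It contains $\mathcal G=\{(PA,-AQ):A\in\mathbb K^{l\times l}\}$, and $\dim\mathcal U=\dim\mathcal W+l^2$.

By the invariance, there are integers $\gamma_k$ with the following property. A nonzero Plücker coordinate of $\mathcal U$ that uses $i_k$ coordinates of $u_k$ is homogeneous of degree $i_k-\gamma_k$ in $z_k$. We have
$$\sum_k\gamma_k=\dim\mathcal U-\operatorname{ht}\mathcal U=2\dim\mathcal W-\operatorname{ht}\mathcal W. \tag{9}$$
The first equality follows by adding degrees. For the second, restrict to a general projective line. Both $P$ and $Q$ have rank $l$ everywhere on it, because $a,b>l$. The map $(U,W)\mapsto UQ+PW$ then gives an exact sequence of bundles
$$0\to\mathcal O^{l^2}\to\mathcal U\otimes\mathcal O(1)\to\mathcal W\otimes\mathcal O(2)\to0,$$
and we compare degrees.

*Step 2: a counting inequality.* Order the nodes. Let $\mathcal U_k\subseteq\mathbb K^l$ be the set of values $u_k$ of those $u\in\mathcal U$ that vanish at all later nodes. Put $r_k=\dim\mathcal U_k$. By (8), $\mathcal U_k$ is orthogonal to $z_h$ for every later neighbor $h$. If $r_k>0$, it follows that
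$$r_k\le l-\#\{\text{later neighbors of }k\}. \tag{10}$$
It also follows that the Plücker vector of $\mathcal U_k$ involves each such $z_h$, since a nonzero vector independent of $z_h$ cannot be orthogonal to it.

A basis of $\mathcal U$ adapted to the order is block triangular. Its Plücker coordinates with $i_k=r_k$ for all $k$ therefore form a nonzero multiple of the tensor product of the Plücker vectors of the $\mathcal U_k$. The multiplier is a polynomial by Gauss's lemma. Comparing degrees in $z_k$ yields
$$\gamma_k\le r_k-\#\{\text{earlier neighbors }j\text{ of }k\text{ with }r_j>0\}. \tag{11}$$
This holds for every order, while $\gamma_k$ does not depend on the order.

Build an initial segment greedily, appending nodes with $r_k>0$ for as long as possible. Let $X$ be the resulting set. Let $\mathcal U_X$ be the subspace of $\mathcal U$ supported on $X$, so that $\dim\mathcal U_X=\sum_{k\in X}r_k$.

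Apply (11) to the nodes of $X$ in this order. For each $k\notin X$, apply it with $k$ placed directly after $X$, where $r_k=0$. Every cell meeting $X$ is counted exactly once. Summing, and then using (10), we obtain
$$\sum_k\gamma_k\le\dim\mathcal U_X-e_\Omega(X)\le l|X|-2e_\Omega(X). \tag{12}$$

*Step 3: type 1.* Here (9) gives $\sum\gamma_k\ge\dim\mathcal U-l^2$. By (12),
$$\dim\mathcal U-\dim\mathcal U_X+e_\Omega(X)\le l^2.$$
If $X=\emptyset$, then $\mathcal W=0$, a contradiction. So $X\ne\emptyset$ and $e_\Omega(X)\ge1$.

Let the complement of $X$ contain $a'$ rows and $b'$ columns. The projection of $\mathcal U$ onto these nodes has dimension $\dim\mathcal U-\dim\mathcal U_X$. It contains the projection of $\mathcal G$, which has dimension $l^2-(l-a')_+(l-b')_+$. Hence
$$1\le e_\Omega(X)\le(l-a')_+(l-b')_+.$$
Thus $a',b'<l$ and $|\Omega|\le a'b'+(l-a')(l-b')\le l^2$, a contradiction.

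*Step 4: type 2.* Here (9) gives $\sum\gamma_k\ge0$, so (12) forces $X=\emptyset$. Then all $\gamma_k\le0$ by (11), and hence all $\gamma_k=0$. Consequently, for every $k$, forgetting $u_k$ is injective on $\mathcal U$, and the image has a basis that does not involve $z_k$.

Choose a node $k$ whose set of neighbors $J$ has at least $l+1$ elements. It exists because the average degree exceeds $l$. Let $\sum_{h\in J}\sigma_hz_h=0$, with coefficients independent of $z_k$. By (8), $z_k\cdot\sum_h\sigma_hu_h=0$. Applied to the basis just described, this gives $\sum_h\sigma_hu_h=0$.

Therefore every $u\in\mathcal U$ agrees on $J$ with an element of $\mathcal G$. So $\mathcal U=\mathcal G+\mathcal U^0$, where $\mathcal U^0$ consists of the elements vanishing on $J$. Moreover, an element that vanishes at $l$ nodes of $J$ already lies in $\mathcal U^0$.

Suppose that all of $\mathcal U^0$ vanishes at a node $j$. The space $\mathcal U^0$ is cut out of $\mathcal U$ by vanishing on $J\setminus\{j\}$, so it has a basis that does not involve $z_j$. For each neighbor $h$ of $j$, equation (8) reads $z_j\cdot u_h=0$ on this basis. Hence $u_h=0$. By connectivity $\mathcal U^0=0$, so $\mathcal W=0$, a contradiction. ∎

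### B. Proof of Proposition 3.1

A matrix $Y$ has the form $UQ+PW$ exactly when $LYK=0$, where $L$ and $K$ are bases of the left kernel of $P$ and the right kernel of $Q$. These bases can be written by Cramer's rule. The claim thus asserts the injectivity of a matrix depending polynomially on the coefficients of $Q$. It suffices to prove it when the entries of the $Q_i$ in $Q(s)=\sum_iQ_is^i$ are indeterminates.

Put $\mathbb F=\mathbb C(Q_0,\dots,Q_n)$. Let $A$ and $B$ be the even and odd parts of $Q(s)$. Then $\mathbb F(s)$ is purely transcendental over $\mathbb C(A,B,s)$, with the entries of $Q_2,\dots,Q_n$ as generators. Consider, entry by entry, the derivations
$$\frac{\partial}{\partial Q_i}-s^2\frac{\partial}{\partial Q_{i-2}},\qquad 2\le i\le n. \tag{13}$$
They annihilate $A$, $B$ and $s$, and they act on the generators by a unitriangular matrix. Their common field of constants is therefore $\mathbb C(A,B,s)$.

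Let $\mathcal W_j$ be the $\mathbb F(s)$-span of the matrices $UQ+PW$ that vanish on $\Omega$ and are polynomials in $s$ of degree at most $j$. The derivations (13) map $\mathcal W_j$ into $\mathcal W_{j+2}$.

Suppose that $\mathcal W_j\ne0$ for $j=\mu n+2$. Let $\mathcal W$ be the first member of the chain $\mathcal W_j\subseteq\mathcal W_{j+2}\subseteq\cdots$ that equals its successor, and put $r=\dim\mathcal W$. It has a basis with degrees at most $j,j+2,\dots,j+2(r-1)$. Its Plücker vector over $\mathbb F[s]$ therefore has degree
$$D\le rj+r(r-1). \tag{14}$$

The space $\mathcal W$ is stable under (13), so these derivations annihilate its reduced echelon basis. Hence it has a Plücker vector $w$ with coprime entries in $\mathbb C[A,B,s]$. Let $t$ be the total degree of $w$ in $(A,B)$, or equivalently in $(Q^*,Q)$. Specialize $s$, and the removed row of $Q^*$ if there is one, to general constants. This gives an $r$-dimensional subspace of $\mathcal N_\Omega$ of height at most $t$. By Lemma 3.1, $t\ge\mu r+1$.

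Now expand $w$ as a polynomial in $Q_0,\dots,Q_n,s$. The matrices $A$ and $B$ have degrees $n$ and $n-1$ in some order, with independent leading coefficients. So the expanded vector has degree at least $(n-1)t$ in $s$.

Once $s$ is inverted, $(A,B,Q_2,\dots,Q_n)$ is a linear change of the coordinates $(Q_0,\dots,Q_n)$. The greatest common divisor of the expanded entries is therefore a power of $s$. Some entry of $w$ contains a monomial in $A,B$ alone. Setting $Q_2=\dots=Q_n=0$, so that $A=Q_0$ and $B=sQ_1$, shows that the exponent of this power is at most $t$. Hence
$$D\ge(n-2)t\ge(n-2)(\mu r+1).$$
Together with (14), this gives $n\le r^2+5r+2<(r+4)^2$. But $r\le2lm-l^2\le2lm-4$, which contradicts $n\ge4l^2m^2$. ∎

### C. Proof of Proposition 4.1

Let $\mathrm D_QU$ denote the entries of $U^*Q+Q^*U$ on $H$. We first prove a local statement.

*Claim. If $m\ge2\nu(d^2+1)$ and $\kappa\ge(1+1/\nu)(d+1)$, then for generic $Q$ the kernel of $\mathrm D_Q$ consists of the matrices $AQ$ with $A$ constant and skew-symmetric.*

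Call a set of nodes *separated* if their pairwise distances in $E$ are at least 3. There are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_\nu$ such that $\pi_0(j),\dots,\pi_\nu(j)$ are separated for every $j$. Indeed, when $\pi_i$ is chosen, each argument excludes at most $\nu(d^2+1)\le m/2$ values, and each value is excluded for at most that many arguments. Hall's theorem then supplies $\pi_i$.

Let $C$ be a generic constant $l\times m$ matrix. It has the following property.

(∗) *Suppose a row vector $x$ agrees on $H(k)$ with some combination of the rows of $C$, for each of $\nu+1$ separated nodes $k$. Then $x$ lies in the row space of $C$.*

To see this, let $K$ be a basis of $\ker C$, which we may take to be generic. For each of these nodes, $xK$ lies in the span of the at most $d+1$ rows of $K$ indexed outside $H(k)$. These index sets are disjoint, so the spans are independent generic subspaces. Their codimensions sum to at least $(\nu+1)(\kappa-d-1)\ge\kappa$. Hence $xK=0$.

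Choose complex numbers $a_{ki}$, for $1\le i\le n$, such that all the $\pm a_{ki}$ are distinct. Put $\phi_k(s)=\prod_i(s+a_{ki})$ and $Q^0=C\operatorname{diag}(\phi_k)$. By interpolation, choose $V$ of degree at most $n$ with
$$v_k(-a_{ki})=c_j\quad\text{whenever }k=\pi_i(j),\ 1\le i\le\nu.$$

As $\varepsilon\to0$, any limit $U$ of elements of $\ker\mathrm D_{Q^0+\varepsilon V}$ satisfies
$$\mathrm D_{Q^0}U=0,\qquad \mathrm D_VU\in\operatorname{im}\mathrm D_{Q^0}. \tag{15}$$
By semicontinuity, it suffices to show that (15) forces $U=AQ^0$ with $A$ skew-symmetric.

Evaluate entry $(k,h)$ of the first equation at $a_{ki}$. This gives $u_k(-a_{ki})^Tc_h=0$ for all $h\in H(k)$. Since $|H(k)|\ge l$, we get $u_k=\phi_k\tilde u_k$ with $\tilde u_k$ constant. The first equation becomes
$$c_j^T\tilde u_h=-\tilde u_j^Tc_h\qquad(h\in H(j)).$$
So $c_j^T\tilde U$ agrees on $H(j)$ with a combination of the rows of $C$. Evaluating the second condition of (15) at $a_{ki}$, with $k=\pi_i(j)$, gives the same conclusion on $H(\pi_i(j))$.

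By (∗), $c_j^T\tilde U$ lies in the row space of $C$ for every $j$. Hence $\tilde U=AC$. Finally, $c_k^T(A+A^T)c_h=0$ on $H$, and $|H(k)|\ge l$ gives $A+A^T=0$. This proves the claim.

Under the hypotheses of the proposition, the claim applies after any one node $k$ is deleted. Let $x$ satisfy the hypothesis of (C1). Choose $U$ such that $U^*Q+Q^*U$ agrees on $H$ with $\mathbf e_kx+x^*\mathbf e_k^T$. By the claim, we may subtract some $AQ$ with $A$ skew-symmetric and assume that $U$ vanishes outside column $k$. Then $x_h=u_k^*q_h$ for all $h\in H(k)$.

This holds for every $k$. Applying (∗) at a general value of $s$, and then (F1), proves (C1). Every node has at least $m-d-1\ge l+1$ neighbors in $H$, which gives (C2). Lemma 2.1 completes the proof. ∎

### D. Proof of Proposition 4.2

Put $v=\dim\mathcal V_E$ and $g=m\dim\mathcal H_0$. For every $K$, the solutions $\omega$ of (5) form a linear space of dimension at least $\Delta$, by (4). It therefore suffices to show that
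$$\mathcal I=\{(K,\omega):\ (5)\text{ holds and }\omega\text{ is degenerate}\}$$
has dimension at most $g+\Delta-1$.

This variety is defined over $\mathbb Z[1/2]$. By reduction modulo large primes and the Lang–Weil estimate [22], it is enough to show that it has $O(q^{g+\Delta-1})$ points over finite fields $\mathbb F_q$ of large characteristic. Let $\Pr(\omega)$ be the probability that a uniformly random $K$ satisfies (5). We must prove
$$\sum_{\omega\text{ degenerate}}\Pr(\omega)=O(q^{\Delta-1}), \tag{16}$$
with a constant independent of $q$.

For a scalar polynomial $c$ of degree at most $2n$, let $\omega_c$ be the form $(\eta,\xi)\mapsto\omega(c\,\eta^*\xi)$ on $\mathcal H_0$. Let $\rho(\omega)$ be the least rank of $\omega_c$ over $c\ne0$. Put $R=4n(d+1)^2$. The hypotheses give $\delta_i\ge m/\kappa-2\ge R$ for all $i$. We split (16) into three parts.

*Case $\omega=0$.* The contribution is $1\le q^{\Delta-1}$.

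*Case $\rho(\omega)\ge R$.* The mean of a nontrivial additive character over the values of a quadratic form of rank $r$ has modulus $q^{-r/2}$. Orthogonality of characters therefore gives
$$\Pr(\omega)\le q^{-v}\sum_{Y\in\mathcal V_E}q^{-r(Y)/2},$$
where $r(Y)$ is the rank of the quadratic form $K\mapsto\omega(K^*YK)$. Block $(k,h)$ of this form is $\omega_{Y_{kh}}$.

Suppose that $Y$ has $t$ nonzero rows. Pick a nonzero entry, discard the at most $d+1$ rows that are nonzero in its column, and repeat. This selects a triangular submatrix of size at least $t/(d+1)$ with nonzero diagonal. Hence
$$r(Y)\ge\frac{Rt}{d+1}=4n(d+1)t.$$
The number of $Y$ with a prescribed set of $t$ nonzero rows is at most
$$q^{t(n+1)+(2n+1)td/2}\le q^{2n(d+1)t}.$$
Summing over the sets of rows gives $\Pr(\omega)\le2^mq^{-v}$.

Nondegenerate functionals exist in characteristic zero. For example, $M\mapsto\int_{\mathbb R}\operatorname{tr}M(i\theta)e^{-\theta^2}d\theta$ gives a positive definite form on the real elements of $\mathcal H_n$. The degenerate functionals therefore lie on a hypersurface, and there are $O(q^{v+\Delta-1})$ of them. This case contributes $O(q^{\Delta-1})$.

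*Case $\omega\ne0$ and $\rho(\omega)<R$.* Since all $\delta_i\ge1$, the matrices $c\,\xi^*\xi$ with $c$ even and $\xi\in\mathcal H_0$ span $\mathcal P$. So the quadratic form $\xi\mapsto\omega(c\,\xi^*\xi)$ is nonzero for some even $c$. Taking $Y=c\,\mathbf e_k\mathbf e_k^T$ in (5) shows that every row of $K$ must be a zero of this form. Thus $\Pr(\omega)\le(2/q)^m$.

It remains to count these functionals. There are at most $q^{2n+1}$ choices of a nonzero $c$ with $\operatorname{rank}\omega_c<R$. For $i\le j$, block $(i,j)$ of $\omega_c$ is, up to row signs, a $(\delta_i+1)\times(\delta_j+1)$ Hankel matrix. For $r\le\min(\delta_i,\delta_j)$, exactly $q^{2r}$ such Hankel matrices have rank at most $r$ [23].

This block determines $\omega$, in entry $(i,j)$, on the products of $c$ with polynomials of degree at most $\delta_i+\delta_j$. These products form a subspace of codimension $2n$. Hence the number of functionals is at most $q^\beta$, where
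$$\beta=2n+1+\kappa(\kappa+1)(R+n)\le3n+6(d+1)^2\cdot5n(d+1)^2\le m.$$
This case contributes $O(1)$, and (16) follows. ∎
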